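\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\newcommand{\straf}{\mathit{StrAF}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\s}{\mathcal{S}}
\DeclareMathOperator{\coval}{coval}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\co}{co}
\newcommand{\Ptime}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}

\title{Neutrality in Strength-based Argumentation:\\
A Short Proof of the Complexity Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
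In Strength-based Argumentation Frameworks (StrAFs), several arguments can
aggregate their strengths in order to defeat a common target. Bacquey, Mailly,
Moraitis and Rossit classified the complexity of verification, credulous
acceptability and skeptical acceptability for the strong and weak admissible,
complete and preferred semantics of StrAFs. We give a short, self-contained
proof of this classification. It applies to every fixed, monotone,
polynomial-time aggregation operator under which an attack between two arguments
of strength $1$ succeeds. The upper bounds follow from one identity: defense is
the square of a neutrality function that is easy to compute. The lower bounds
are all read off one framework, whose arguments are the literals and clauses of
a formula. Under the same assumptions, we also settle the case that they left
open: skeptical acceptability is polynomial for the weak complete semantics, and
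$\coNP$-complete for the strong one.
\end{abstract}

\section{Introduction}
Abstract argumentation \cite{Dung95} represents conflicting information as a
directed graph of arguments and attacks. Strength-based Argumentation Frameworks
(StrAFs) \cite{RossitMDM21} give each argument a numerical strength, and let a
group of attackers, called an accrual, defeat a target when their aggregated
strength is high enough. Their semantics have a strong version, which forbids
attacks inside an extension, and a weak version, which only forbids defeats.

In \cite{BacqueyMMR22}, Bacquey {\em et al.} classify the complexity of
reasoning with the admissibility-based semantics of StrAFs. Their proof is the
only one that we know of. For the lower bounds, it relates each semantics to its
counterpart in Dung's theory through three lemmas and results of
\cite{RossitMDM21}, and then imports three hardness theorems for Dung's
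frameworks. For the upper bounds, it examines each accrual that defeats a member
of the given set. This step needs a further argument, since there may be
exponentially many such accruals (Example~\ref{ex:many}). Skeptical
acceptability under the complete semantics is only shown to be in $\coNP$, and
its exact complexity is left open.

In this paper we prove the classification, for monotone polynomial-time
operators under which attacks between arguments of strength $1$ succeed, from
two short lemmas. The first one removes the quantification over accruals: if
$N(E)$ is the set of arguments that $E$ does not defeat, then $E$ defends
exactly the arguments in $N(N(E))$. The second one lists the admissible sets of
a single framework built from a formula, and replaces both the compatibility
results and the three imported theorems. We use no earlier result on
argumentation, only the hardness of SAT and of its $\forall\exists$ version. A
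few more lines then settle the open case.

Both lemmas adapt known ideas. The function $N$ goes back to Pollock
\cite{Pollock87}, and Dung \cite{Dung95} observed that its square is the defense
function of his frameworks. Grossi and Modgil \cite{GrossiM19} extended this
identity to semantics that count attackers. Strass and Wallner
\cite{StrassW15} exploit monotonicity in a related way for bipolar dialectical
frameworks. For the sum operator, adding up the strengths of the undefeated
attackers is also the idea of the pseudo-Boolean encoding in
\cite{BacqueyMMR22}, although the complexity proof there does not use it. Our
framework is a trimmed form of the classical reductions of Dimopoulos and Torres
\cite{DimopoulosT96} and of Dunne and Bench-Capon \cite{DunneB02}, surveyed in
\cite{DvorakD18}. We drop their auxiliary arguments, and let the clauses attack
the existential literals directly.

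\section{Background Notions}\label{section:background}
The definitions below come from \cite{RossitMDM21,BacqueyMMR22}. A StrAF is a
triple $\langle \A,\R,\s\rangle$, with $\A$ a finite set of {\em arguments},
$\R\subseteq\A\times\A$ the {\em attacks}, and $\s:\A\to\mathbb{N}$ the
{\em strengths}, written in binary. An {\em accrual} is a nonempty set $\kappa$
of arguments that all attack one same argument.\footnote{One may also allow the
empty accrual, with collective strength $0$. The proof of
Proposition~\ref{prop:main} is unchanged, except that the empty prefix must be
tested too in Lemma~\ref{lemma:neutrality}.} Its collective strength
$\coval(\kappa)$ is obtained by applying an {\em aggregation operator} $\oplus$
to the multiset of the strengths of its members.

\begin{definition}[Defeat and Defense]
An accrual $\kappa$ {\em defeats} an argument $a$, written $\kappa\rhd a$, if
all its members attack $a$ and $\coval(\kappa)\geq\s(a)$. It defeats an accrual
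$\kappa'$ if it defeats some member of $\kappa'$. A set $E\subseteq\A$
{\em defends} $a$ if every accrual that defeats $a$ is defeated by an accrual
included in $E$.
\end{definition}

\begin{example}\label{ex:many}
Let $\oplus=\sum$. Take an argument $a$ of strength $k\geq 1$, attacked by
$b_1,\dots,b_{2k}$, where each $b_i$ is attacked by its own argument $d_i$. All
the $b_i$ and $d_i$ have strength $1$. Then $\binom{2k}{k}$ inclusion-minimal
accruals defeat $a$.
\end{example}

\begin{definition}[Semantics]
A set $E\subseteq\A$ is {\em strongly conflict-free} if there is no attack
between its members, and {\em weakly conflict-free} if no accrual included in
$E$ defeats an accrual included in $E$. It {\em strongly defends} $a$ if it
defends $a$ and $E\cup\{a\}$ is strongly conflict-free. Moreover, $E$ is
\begin{itemize}
\item {\em strongly (resp. weakly) admissible} if it is strongly (resp. weakly)
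conflict-free and strongly defends (resp. defends) its members;
\item a {\em strong (resp. weak) complete extension} if it is strongly (resp.
weakly) admissible and contains every argument that it strongly defends (resp.
defends);
\item a {\em strong (resp. weak) preferred extension} if it is
$\subseteq$-maximal among the strongly (resp. weakly) admissible sets.
\end{itemize}
\end{definition}

We write $\ad_X$, $\co_X$ and $\pr_X$ for these families of sets, with $X=S$ for
the strong version and $X=W$ for the weak one.

As in \cite{BacqueyMMR22}, the operator $\oplus$ is fixed and computable in
polynomial time. That paper refers to \cite{RossitMDM21} for the properties of
$\oplus$. We state instead the only two that we use, and assume them throughout.
\begin{description}
\item[(A1)] $\oplus(1)\geq 1$, {\em i.e.} an attack between two arguments of
strength $1$ is a defeat.
\item[(A2)] $\oplus$ is monotone in at least one of two senses: raising an entry
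never lowers its value, or adding an entry never lowers its value.
\end{description}
For instance, sum, maximum and product satisfy both. Property {\bf (A1)} also
underlies the lower bounds of \cite{BacqueyMMR22}, which view Dung's frameworks
as StrAFs with unit strengths. Observation~\ref{obs:generality} shows that
{\bf (A2)} costs no generality for our proof.

\section{Admissibility-based Semantics through Neutrality}\label{section:admissibility}

\subsection{Revisiting Defense}

\begin{definition}[Neutrality]
For $E\subseteq\A$, let
$N(E)=\{a\in\A \mid \text{no accrual }\kappa\subseteq E\text{ defeats }a\}$,
and $N^2(E)=N(N(E))$.
\end{definition}

\begin{lemma}[Neutrality Lemma]\label{lemma:neutrality}
Let $\langle\A,\R,\s\rangle$ be a StrAF and $E\subseteq\A$.
\begin{enumerate}
\item The arguments defended by $E$ are those of $N^2(E)$.
\item $E\in\ad_S$ iff $E\subseteq N^2(E)$ and $E$ is strongly conflict-free;
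$E\in\ad_W$ iff $E\subseteq N^2(E)$ and $E\subseteq N(E)$.
\item $N(E)$ is computable in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
1. An accrual is defeated by no accrual included in $E$ iff it is included in
$N(E)$. So $E$ defends $a$ iff no accrual included in $N(E)$ defeats $a$,
{\em i.e.} iff $a\in N(N(E))$.

2. The strong case restates the definition. For the weak case, let $E$ defend
its members. If $E\subseteq N(E)$, then $E$ is weakly conflict-free. Otherwise
some accrual $\kappa\subseteq E$ defeats a member of $E$. Defense then gives an
accrual included in $E$ that defeats $\kappa$, so $E$ is not weakly
conflict-free.

3. Given $a$, list its attackers in $E$ by non-increasing strength. By
{\bf (A2)}, if $k$ of them defeat $a$, then so do the first $k$, or so does the
whole list. Hence it suffices to test the prefixes of the list.
\end{proof}

\begin{example}
Continuing Example~\ref{ex:many}, let $E$ consist of $j$ of the arguments $d_i$.
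Then $N(E)$ contains $2k-j$ attackers of $a$, so $E$ defends $a$ iff $2k-j<k$.
\end{example}

\subsection{Formulas as StrAFs}
Let $\Phi=\forall Y\,\exists Z\,\varphi$, where $\varphi$ is a CNF formula over
the disjoint sets of variables $Y$ and $Z$. Deciding whether $\Phi$ is true is
$\Pi_2^P$-complete \cite{Stockmeyer76,Wrathall76}. For $Y=\emptyset$ it is SAT,
which is $\NP$-complete \cite{Cook71}. After adding a fresh variable and a
clause, we may assume that some variable $t\in Z$ forms a unit clause of
$\varphi$.

\begin{definition}\label{def:formula}
The arguments of $\straf_\Phi$ are the literals over $Y\cup Z$ and the clauses
of $\varphi$, all of strength $1$. Each literal attacks its complement and the
clauses in which it occurs. Each clause attacks itself and all the literals over
$Z$.
\end{definition}

This StrAF can be built in polynomial time. A set of literals is
{\em consistent} if it has no complementary pair. An {\em implicant} is a
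consistent set that meets every clause, and a {\em model} is an implicant with a
literal for each variable. Every implicant contains $t$ and extends to a model.

\begin{lemma}\label{lemma:formula}
In $\straf_\Phi$, for $X\in\{S,W\}$, the members of $\ad_X$ are the consistent
sets of literals over $Y$ and the implicants. Every model $M$ satisfies
$N(M)=M$ and belongs to $\co_X$.
\end{lemma}

\begin{proof}
By {\bf (A1)}, $N(E)$ is the set of arguments attacked by no member of $E$. So,
by Lemma~\ref{lemma:neutrality}, both versions of admissibility say that $E$ has
no internal attack and attacks all its attackers. The first condition means that
$E$ is a consistent set of literals. Such a set attacks the complements of its
members, so only the clauses remain to be considered. If $E$ has no literal over
$Z$, no clause attacks it. Otherwise every clause does, and $E$ attacks them all
iff it is an implicant.

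A model $M$ attacks exactly the arguments outside $M$, so $N(M)=M$. Thus
$N^2(M)=M$, and $M$ defends only its own members.
\end{proof}

\begin{example}
Figure~\ref{fig:formula} shows $\straf_\Phi$ for the false formula
$\Phi=\forall y\,\exists t\,(c_1\wedge c_2)$, with clauses $c_1=(y\vee\neg t)$
and $c_2=(t)$. The admissible sets are $\emptyset$, $\{y\}$, $\{\neg y\}$ and
$\{y,t\}$. The preferred extension $\{\neg y\}$ omits $t$, and it is the
assignment that refutes $\Phi$.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,thick,
  arg/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[arg] (ny) at (0,0) {$\neg y$};
\node[arg] (y) at (1.7,0) {$y$};
\node[arg] (c1) at (3.4,0) {$c_1$};
\node[arg] (t) at (5.2,0.9) {$t$};
\node[arg] (nt) at (5.2,-0.9) {$\neg t$};
\node[arg] (c2) at (7,0) {$c_2$};
\path[<->] (ny) edge (y) (t) edge (nt) (c1) edge (nt) (c2) edge (t);
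\path[->] (y) edge (c1) (c1) edge (t) (c2) edge (nt)
  (c1) edge[loop above] (c1) (c2) edge[loop above] (c2);
\end{tikzpicture}
\caption{An example of $\straf_\Phi$. All strengths are $1$.\label{fig:formula}}
\end{figure}

\section{Complexity Analysis}\label{section:complexity}
For $\sigma\in\{\ad,\co,\pr\}$ and $X\in\{S,W\}$, we study three problems, each
of which has a StrAF in its input:
\begin{itemize}
\item $\sigma$-$X$-Ver asks whether a given set $E$ belongs to $\sigma_X$;
\item $\sigma$-$X$-Cred asks whether a given argument $a$ lies in some member of
$\sigma_X$;
\item $\sigma$-$X$-Skep asks whether a given argument $a$ lies in every member
of $\sigma_X$.
\end{itemize}
Recall that $\oplus$ is a fixed polynomial-time operator satisfying {\bf (A1)}
and {\bf (A2)}. In the proofs, $X$ is arbitrary unless it is specified.

\begin{proposition}[Verification]\label{prop:ver}
$\ad$-$X$-Ver and $\co$-$X$-Ver are in $\Ptime$, and $\pr$-$X$-Ver is
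$\coNP$-complete.
\end{proposition}

\begin{proof}
Compute $N(E)$ and $N^2(E)$, and test admissibility with
Lemma~\ref{lemma:neutrality}. An admissible $E$ is in $\co_W$ iff $N^2(E)=E$. It
is in $\co_S$ iff there is no $a\in N^2(E)\setminus E$ such that $E\cup\{a\}$ is
strongly conflict-free. All these tests are polynomial.

A set is not preferred iff it is not admissible or has an admissible proper
superset, which is an $\NP$ condition. For hardness, take $Y=\emptyset$. By
Lemma~\ref{lemma:formula}, the nonempty admissible sets of $\straf_\Phi$ are the
implicants. So $\emptyset$ is preferred iff $\varphi$ is unsatisfiable.
\end{proof}

\begin{proposition}[Credulous Acceptability]\label{prop:cred}
$\sigma$-$X$-Cred is $\NP$-complete for each $\sigma\in\{\ad,\co,\pr\}$.
\end{proposition}

\begin{proof}
Every admissible set extends to a preferred one, so the problems for $\ad$ and
$\pr$ coincide. For $\ad$ and $\co$, guess a set containing $a$ and verify it.
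For hardness, apply Lemma~\ref{lemma:formula}: an admissible set containing $t$
is an implicant, and a model is a complete extension containing $t$. So, under
each semantics, $t$ is credulously accepted iff $\varphi$ is satisfiable.
\end{proof}

\begin{proposition}[Skeptical Acceptability]\label{prop:skep}
$\ad$-$X$-Skep is trivial, $\co$-$X$-Skep is in $\coNP$, and $\pr$-$X$-Skep is
$\Pi_2^P$-complete.
\end{proposition}

\begin{proof}
The empty set is admissible, so the answer for $\ad$ is always negative. For
$\co$ and $\pr$, a negative answer is witnessed by an extension that omits $a$.
Proposition~\ref{prop:ver} then gives the bounds $\coNP$ and $\Pi_2^P$.

For hardness, apply Lemma~\ref{lemma:formula} again. If $\Phi$ is true, every
consistent set of literals over $Y$ is strictly included in a model. So every
preferred extension is an implicant, and contains $t$. If $\Phi$ is false, some
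full assignment of $Y$, seen as a set of literals, is included in no implicant.
This set is a preferred extension, and it omits $t$.
\end{proof}

This completes the proof of the classification of \cite{BacqueyMMR22}. We now
sharpen the one bound that it leaves open.

\begin{proposition}[Skeptical Acceptability under Complete Semantics]\label{prop:complete}
$\co$-$W$-Skep is in $\Ptime$, and $\co$-$S$-Skep is $\coNP$-complete.
\end{proposition}

\begin{proof}
For the weak version, we use the classical alternating fixpoint argument
\cite{VanGelder93,Dung95}. By its definition $N$ reverses inclusions, so $N^2$
preserves them. Iterating $N^2$ from $\emptyset$ thus reaches its least fixpoint
$G$ within $|\A|$ steps. Since $N^2(N(G))=N(N^2(G))=N(G)$, the set $N(G)$ is a
fixpoint too, whence $G\subseteq N(G)$. So $G\in\co_W$ by
Lemma~\ref{lemma:neutrality}. Every weak complete extension is a fixpoint of
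$N^2$, and therefore includes $G$. The skeptically accepted arguments are thus
those of $G$.

For the strong version, only hardness remains. Add to $\straf_\Phi$ an argument
$q$ of strength greater than $\oplus(1)$, and the single attack $(t,q)$. No
accrual defeats $q$, so every set defends it. If $E\in\co_S$ omits $q$, then
$E\cup\{q\}$ is not strongly conflict-free, so $t\in E$. As $E$ is also strongly
admissible in $\straf_\Phi$, it is an implicant. Conversely, for a model $M$ we
now have $N(M)=N^2(M)=M\cup\{q\}$, because $q$ attacks nothing. Since $t\in M$
attacks $q$, the set $M$ is a strong complete extension that omits $q$. Hence
$q$ is skeptically accepted iff $\varphi$ is unsatisfiable.
\end{proof}

Together, Propositions~\ref{prop:ver}--\ref{prop:complete} give the main result.

\begin{proposition}\label{prop:main}
For every fixed polynomial-time aggregation operator satisfying {\bf (A1)} and
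{\bf (A2)}, the problems $\sigma$-$X$-Ver, $\sigma$-$X$-Cred and
$\sigma$-$X$-Skep have the complexity shown in Table~\ref{tab:results}.
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
 & Ver & Cred & Skep \\ \hline
$\ad_S$, $\ad_W$ & in $\Ptime$ & $\NP$-complete & trivial \\
$\co_W$ & in $\Ptime$ & $\NP$-complete & in $\Ptime$ $(*)$ \\
$\co_S$ & in $\Ptime$ & $\NP$-complete & $\coNP$-complete $(*)$ \\
$\pr_S$, $\pr_W$ & $\coNP$-complete & $\NP$-complete & $\Pi_2^P$-complete \\
\end{tabular}
\caption{Complexity of the admissibility-based semantics of StrAFs. For the
entries marked $(*)$, the bound given in \cite{BacqueyMMR22} is membership in
$\coNP$.\label{tab:results}}
\end{table}

\begin{observation}\label{obs:generality}
We have used {\bf (A2)} only to compute $N$ in polynomial time, and the
classification itself implies that this can be done. Indeed, given $E$ and $a$,
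form the StrAF in which copies of the attackers of $a$ in $E$ attack a copy $a'$
of $a$, with the same strengths and no other attack. Then $\{a'\}$ is admissible
iff $a\in N(E)$. So, under {\bf (A1)}, our proof applies to every operator for
which $\ad$-$X$-Ver is in $\Ptime$, and in particular to every operator for
which the classification holds.
\end{observation}

\section{Conclusion}\label{section:conclusion}
We have derived the complexity classification of \cite{BacqueyMMR22}, under
{\bf (A1)} and {\bf (A2)}, from the identity between defense and $N^2$ and from
one framework of literals and clauses. The same tools show that, unless
$\Ptime=\NP$, the strong and weak semantics differ in complexity for skeptical
acceptability under the complete semantics. The proof of
Proposition~\ref{prop:complete} also provides a least weak complete extension,
which is the natural candidate for a weak grounded semantics. A strong grounded
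semantics, also proposed as future work in \cite{BacqueyMMR22}, remains to be
studied.

\end{document}
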